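# Comparison of Distributions in Two-stage Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which changes of the probability distribution favor the maximizing player in every two-stage stochastic minimax problem with fixed recourse. They are exactly those given by a coupling that is a forward martingale in the data of one player and a backward martingale in the data of the other. This is a Strassen-type theorem for convex-concave functions, and it follows from an exact formula for the largest possible change of the minimax value. We then show that randomization yields no further lower bounds valid for all problems. We also find the asymptotically smallest error of a guaranteed bound with $N$ scenarios. Compared with a minimization problem with equally many random parameters, an opponent with $m$ random parameters multiplies the required number of scenarios by a factor of exact order $m+1$. The comparison theorem and the stability formula extend to multistage games.

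## 1 Introduction

We study how the optimal value of the two-stage stochastic minimax problem
$$
\vartheta(P):=\min_{x_1\in X_1}\max_{y_1\in Y_1}\ \psi_P(x_1,y_1),\qquad \psi_P(x_1,y_1):=F_1(x_1,y_1)+\mathbb E_P[\psi_2(x_1,y_1,\xi)],\tag{1.1}
$$
$$
\psi_2(x_1,y_1,\xi):=\min_{x_2\in X_2(x_1,u)}\ \max_{y_2\in Y_2(y_1,v)}F_2(x_2,y_2,\xi)\tag{1.2}
$$
depends on the law $P$ of $\xi=(u,v)\in\mathbb R^n\times\mathbb R^m$. Here $n,m\ge1$, the sets $X_1,Y_1$ are nonempty, convex and compact, and
$$
X_2(x_1,u):=\{x_2: T(u)x_1+Wx_2\le h(u)\},\qquad Y_2(y_1,v):=\{y_2: A(v)y_1+By_2\le c(v)\}.
$$
The data satisfy two conditions.

- $F_1$ is continuous, and $T,h,A,c$ are affine.
- $F_2$ is finite, convex in $(x_2,u)$ and concave in $(y_2,v)$. It is strongly convex-strongly concave in $(x_2,y_2)$.

The vectors $u$ and $v$ may be dependent, or even equal. Hence every joint law of the right-hand sides and technology matrices is covered.

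Sun and Chen [22] introduced two-stage stochastic minimax problems and proved that the KKT points of the sample average approximation (SAA) converge. Chen, Guo and Lee [2] obtained error bounds for a partition scheme for complementarity systems that include the quadratic case. These results do not say which player gains when $P$ is replaced by another law.

For two-stage minimization with random right-hand sides, this question leads to the convex order. Strassen [21] characterized that order by martingale couplings, and Gozlan et al. [8] gave a quantitative version. The Jensen and Edmundson–Madansky bounds are special cases, and [15] treats multistage bounds. The best bounds with $N$ scenarios are described by quantization [9] and dual quantization [17]. In addition, the SAA value is a lower bound in expectation [16].

In (1.2) the value function is convex in $u$ and concave in $v$. Such functions also occur in minimization with random costs. Frauendorfer [6] and Edirisinghe and Ziemba [4] constructed particular discrete laws that bound their expectations. Kuhn [12] and Kuhn, Parpas and Rustem [13] expressed such constructions through conditional expectations on a joint probability space. The *sufficiency* of our coupling condition is essentially theirs. We are not aware of a converse. Without one, it is not known whether other bounds exist, or how few scenarios a bound can have.

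Strassen's theory does not supply the converse. Its order-preserving kernels exist only if the test functions are closed under pointwise maxima or minima, according to orientation [24], and convex-concave functions are closed under neither. The closest result in form is Pęski's comparison of information structures in zero-sum games [18], quantified in [7], in which two structures are also compared through a common third one.

Our contributions are the following.

- We prove that $\vartheta(P)\le\vartheta(Q)$ for all problems (1.1)-(1.2) if and only if there are $(u,v)\sim P$ and $(u',v')\sim Q$ with
$$\mathbb E[u'\mid u,v]=u,\qquad \mathbb E[v\mid u',v']=v'.$$
For arbitrary $P$ and $Q$, the least violation of these identities equals the supremum of $\vartheta(P)-\vartheta(Q)$ over problems with given Lipschitz constants.

- We prove that a random law gives a lower bound in expectation for all problems only if almost every realization already gives a lower bound.

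- We show that the least error of a guaranteed lower bound with $N$ scenarios is asymptotic to a constant times $N^{-2/(n+m)}$. We determine the resulting number of scenarios up to an absolute factor, for all $n$ and $m$. Barycentric product grids need exponentially more scenarios as the dimension grows.

Section 2 contains examples and definitions. Section 3 proves the stability formula and the comparison theorem. Section 4 treats sampling, and Section 5 treats optimal scenario bounds. Section 6 concludes, and the Appendix gives the multistage extension.

**Notation.** We write $d=n+m$, $\xi'=(u',v')$ and $\chi(\xi)=\|u\|^2-\|v\|^2$, where $\|\cdot\|$ is the Euclidean norm. A box is a product of compact intervals. $\mathcal B(\xi,r)$ is a closed ball, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. The symbol $|\cdot|$ applied to a set is its cardinality or volume. $\Pi(P,Q)$ is the set of laws of pairs $(\xi,\xi')$ with $\xi\sim P$ and $\xi'\sim Q$. It is convex and weakly compact. $\mathcal S$ is the set of finite functions on $\mathbb R^d$ that are convex in $u$ and concave in $v$. For $L=(L_1,L_2)$ with $L_1,L_2>0$, a function is *$L$-Lipschitz* if it is $L_1$-Lipschitz in $u$ and $L_2$-Lipschitz in $v$. $\mathcal S_L$ consists of the $L$-Lipschitz members of $\mathcal S$.

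## 2 Examples, assumptions and concepts

The first example shows how the random data of a game are divided between $u$ and $v$.

**Example 2.1** (Quadratic zero-sum game). Let
$$
F_2=\tfrac12x_2^\top Q_2x_2+x_2^\top O_2y_2-\tfrac12y_2^\top S_2y_2+b_1^\top x_2+b_2^\top y_2,
$$
where the matrices are fixed and $Q_2,S_2$ are positive definite. Let $T,h,A,c,b_1,b_2$ be random. The game has the form (1.2) with $u=(T,h,b_2)$ and $v=(A,c,b_1)$. Thus each player's resources are grouped with the prices of the opponent's actions.

The second example is a comparison that no kernel of Strassen's type can explain.

**Example 2.2** (Two laws with two scenarios). Let $n=m=1$. Let $P$ be uniform on $\pm(1,2)$ and $Q$ uniform on $\pm(2,1)$. For $f\in\mathcal S$, convexity in $u$ and then concavity in $v$ give
$$
\mathbb E_Pf\le\tfrac38\big(f(2,2)+f(-2,-2)\big)+\tfrac18\big(f(2,-2)+f(-2,2)\big)\le\mathbb E_Qf.
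$$
Suppose that a kernel $K$ satisfies $f(\xi)\le\int f\,dK_\xi$ for all $f\in\mathcal S$. Testing with $\xi'\mapsto-\|v'-v\|^2$ shows that $K$ does not move $v$. Hence $K$ cannot carry $P$ to $Q$.

We keep the rank condition of [22].

**Assumption 2.1.** $W$ and $B$ have full row rank.

A problem (1.1)-(1.2) satisfying Assumption 2.1 is called *admissible*. The dimensions of its decision variables are arbitrary. All laws have compact support unless stated otherwise.

**Definition 2.1.** A coupling $\pi\in\Pi(P,Q)$ is a *forward-backward coupling* if
$$
\mathbb E[u'\mid\xi]=u\quad\text{and}\quad\mathbb E[v\mid\xi']=v'\qquad\text{a.s.}
$$
We write $P\preceq Q$ if such a coupling exists.

**Definition 2.2.** For laws $P,Q$ with finite first moments and $\pi\in\Pi(P,Q)$, let
$$
C_L(\pi):=L_1\,\mathbb E\big\|u-\mathbb E[u'\mid\xi]\big\|+L_2\,\mathbb E\big\|v'-\mathbb E[v\mid\xi']\big\|,\qquad \mathbb D_L(P,Q):=\inf_{\pi\in\Pi(P,Q)}C_L(\pi).
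$$

**Remark 2.1.** Under a forward-backward coupling, $u'-u$ is orthogonal to $u$, and $v-v'$ is orthogonal to $v'$, in $L^2$. Therefore
$$
\mathbb E\|\xi-\xi'\|^2=\mathbb E_Q\chi-\mathbb E_P\chi.\tag{2.1}
$$
In particular, $P\preceq Q$ and $\mathbb E_P\chi=\mathbb E_Q\chi$ imply $P=Q$.

We use two classical duality results.

**(D1)** (Fan [5].) Let $\Pi$ be compact and convex, and let $\Theta$ be convex. Let $H:\Pi\times\Theta\to\mathbb R$ be affine in each argument and continuous in the first. Then $\min_\Pi\sup_\Theta H=\sup_\Theta\min_\Pi H$.

**(D2)** (Kantorovich duality [23, Theorem 5.10], [10].) Let $P,Q$ be laws on Polish spaces. Let the cost $k$ be nonnegative and continuous, or bounded and Borel. Then $\inf_{\Pi(P,Q)}\int k\,d\pi=\sup(\mathbb E_Pa-\mathbb E_Qb)$. The supremum is over integrable $a,b$ with $a(\xi)-b(\xi')\le k(\xi,\xi')$ for all $\xi,\xi'$.

## 3 Comparison of two-stage stochastic minimax problems

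We begin by identifying the second-stage value functions, up to uniform approximation.

**Lemma 3.1.**

(i) For an admissible problem, $\psi_2$ is continuous and $\psi_2(x_1,y_1,\cdot)\in\mathcal S$ for all $(x_1,y_1)$.

(ii) Let $f\in\mathcal S_L$, let $\Xi$ be a box and let $\epsilon>0$. There is an admissible second stage whose value function is $L$-Lipschitz on $\Xi$ and within $\epsilon$ of $f$ on $\Xi$. It has $T=0$ and $A=0$, and its payoff $F_2$ does not depend on $\xi$ and has a Lipschitz gradient.

*Proof.* (i) Let $\phi(r,s,\xi)=\min_{Wx_2\le r}\max_{By_2\le s}F_2(x_2,y_2,\xi)$. Both feasible sets are nonempty by Assumption 2.1. Strong convexity-concavity gives a saddle point, so $\phi$ is finite and the two operations commute.

The inner maximum is convex in $(x_2,u)$, and the constraint $Wx_2\le r$ is convex in $(x_2,r)$. Hence $\phi$ is convex in $(r,u)$. Exchanging the operations shows that it is concave in $(s,v)$. Finite convex-concave functions are continuous [20, Theorem 35.1]. It remains to substitute $r=h(u)-T(u)x_1$ and $s=c(v)-A(v)y_1$.

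(ii) Convolve $f$ with a smooth probability density of small support, and multiply by a constant slightly less than $1$. The result $\tilde f\in\mathcal S$ has a Lipschitz gradient, is within $\epsilon/2$ of $f$ on $\Xi$, and has Lipschitz constants strictly below $L_1$ and $L_2$.

Let $x_2=(x,\tilde x)\in\mathbb R^{2n}$ and $y_2=(y,\tilde y)\in\mathbb R^{2m}$, with constraints $x_2\le(u,-u)$ and $y_2\le(v,-v)$. Put
$$
F_2(x_2,y_2)=\tilde f(x,y)+\tfrac\sigma2\big(\|x_2\|^2-\|y_2\|^2\big)-K\mathbf 1^\top x_2+K\mathbf 1^\top y_2 .
$$
Take $K$ so large that $\nabla_{x_2}F_2\le0$ and $\nabla_{y_2}F_2\ge0$ at $x_2=(u,-u)$, $y_2=(v,-v)$ for all $\xi\in\Xi$. This point is then the saddle point, so $\psi_2=\tilde f+\sigma\chi$ on $\Xi$. A small $\sigma>0$ gives the claim. $\square$

The next lemma constructs a convex-concave function between two families of affine functions. Envelopes of this kind serve as bounding functions in [1], and the hypothesis is a form of the convex-concave interpolation condition of [11].

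**Lemma 3.2.** Let $E_1,E_2$ be normed spaces and $I,J$ nonempty sets. For $i\in I$, let $\alpha_i$ be a $1$-Lipschitz affine function on $E_1$ and let $t_i\in E_2$. For $j\in J$, let $\beta_j$ be a $1$-Lipschitz affine function on $E_2$ and let $s_j\in E_1$. Suppose that
$$
\alpha_i(s_j)\le\beta_j(t_i)\qquad\text{for all }i,j.\tag{3.1}
$$
Then there is a convex-concave $f:E_1\times E_2\to\mathbb R$, $1$-Lipschitz in each argument, with $f(\cdot,t_i)\ge\alpha_i$ and $f(s_j,\cdot)\le\beta_j$ for all $i,j$.

*Proof.* Let $\lambda$ range over the finitely supported probability vectors on $I$, and define
$$
f(s,t):=\sup_\lambda\Big\{\sum_i\lambda_i\alpha_i(s)-\Big\|t-\sum_i\lambda_it_i\Big\|_{E_2}\Big\}.
$$
Unit vectors $\lambda$ give $f(\cdot,t_i)\ge\alpha_i$. By (3.1),
$$
\sum_i\lambda_i\alpha_i(s_j)\le\beta_j\Big(\sum_i\lambda_it_i\Big)\le\beta_j(t)+\Big\|t-\sum_i\lambda_it_i\Big\|_{E_2},
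$$
so $f(s_j,\cdot)\le\beta_j$.

The expression in braces is $1$-Lipschitz in $s$ and in $t$. Thus $f$ is finite everywhere and has the same property. The expression is affine in $s$, so $f$ is convex in $s$. It is jointly concave in $(\lambda,t)$, so $f$ is concave in $t$. $\square$

### 3.1 The exact stability bound

**Theorem 3.1.**

(i) Let $P,Q$ have finite first moments. Then the infimum defining $\mathbb D_L(P,Q)$ is attained, and
$$
\sup_{f\in\mathcal S_L}\big(\mathbb E_Pf-\mathbb E_Qf\big)=\mathbb D_L(P,Q).
$$

(ii) Let $P,Q$ be supported in a box $\Xi$. Then
$$
\sup\big(\vartheta(P)-\vartheta(Q)\big)=\mathbb D_L(P,Q),
$$
where the supremum is over the admissible problems in which every $\psi_2(x_1,y_1,\cdot)$ is $L$-Lipschitz on $\Xi$.

*Proof.* (i) Let $f\in\mathcal S_L$ and $\pi\in\Pi(P,Q)$. Put $\bar u=\mathbb E[u'\mid\xi]$ and $\bar v=\mathbb E[v\mid\xi']$. Jensen's inequality, first given $\xi$ and then given $\xi'$, yields
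$$
\mathbb Ef(\bar u,v)\le\mathbb Ef(u',v)\le\mathbb Ef(u',\bar v).
$$
Replacing $\bar u$ by $u$ and $\bar v$ by $v'$, we obtain
$$
\mathbb E_Pf-\mathbb E_Qf\le C_L(\pi).\tag{3.2}
$$

For the converse, let $p:\mathbb R^d\to\mathbb R^n$ and $q:\mathbb R^d\to\mathbb R^m$ range over the continuous maps with $\|p\|\le L_1$ and $\|q\|\le L_2$. Put
$$
k_{p,q}(\xi,\xi'):=\langle p(\xi),u-u'\rangle+\langle q(\xi'),v-v'\rangle .
$$
Then $\int k_{p,q}\,d\pi=\mathbb E\langle p(\xi),u-\bar u\rangle+\mathbb E\langle q(\xi'),\bar v-v'\rangle$. Continuous maps into a ball are $L^1$-dense among Borel maps into that ball, so
$$
C_L(\pi)=\sup_{p,q}\int k_{p,q}\,d\pi.\tag{3.3}
$$
The function $k_{p,q}$ is continuous with linear growth, and the marginals are fixed. Hence its integral is continuous on $\Pi(P,Q)$. It follows that $C_L$ attains its minimum, and (D1) gives
$$
\mathbb D_L(P,Q)=\sup_{p,q}\ \min_{\pi}\int k_{p,q}\,d\pi .
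$$

Fix $\gamma<\mathbb D_L(P,Q)$, and choose $p,q$ for which the last minimum exceeds $\gamma$. Apply (D2) to the nonnegative cost $k_{p,q}+(L_1+L_2)(\|\xi\|+\|\xi'\|)$ and absorb the added terms into $a$ and $b$. This gives integrable $a,b$ with $\mathbb E_Pa-\mathbb E_Qb>\gamma$ and
$$
a(\xi)+\langle p(\xi),u'-u\rangle\le b(\xi')+\langle q(\xi'),v-v'\rangle\qquad\text{for all }\xi,\xi'.
$$
This is (3.1) for the norms $L_1\|\cdot\|$ and $L_2\|\cdot\|$, with
$$
\alpha_\xi(s)=a(\xi)+\langle p(\xi),s-u\rangle,\quad t_\xi=v,\qquad \beta_{\xi'}(t)=b(\xi')+\langle q(\xi'),t-v'\rangle,\quad s_{\xi'}=u'.
$$
Lemma 3.2 provides $f\in\mathcal S_L$ with $a\le f\le b$. Thus $\mathbb E_Pf-\mathbb E_Qf>\gamma$.

(ii) Here the proof of (3.2) evaluates $f$ only on $\Xi$. By Lemma 3.1(i), $\psi_P\le\psi_Q+\mathbb D_L(P,Q)$ on $X_1\times Y_1$, and the minimax values satisfy the same inequality. The reverse inequality follows from part (i) and Lemma 3.1(ii), with $X_1=Y_1=\{0\}$. $\square$

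**Remark 3.1.** By Jensen's inequality, $\mathbb D_L$ is at most the Wasserstein distance for the cost $L_1\|u-u'\|+L_2\|v-v'\|$. It vanishes in Example 2.2, where that distance is positive. For discrete laws, $\mathbb D_L$ is the value of a second-order cone program, and $P\preceq Q$ is a linear feasibility problem.

### 3.2 The comparison theorem

We call $R$ a *$u$-spread* of $P$ if there are $(u,v)\sim P$ and $\tilde u$ with $(\tilde u,v)\sim R$ and $\mathbb E[\tilde u\mid u,v]=u$. A *$v$-spread* is defined symmetrically.

**Theorem 3.2.** The following statements are equivalent.

(a) $\vartheta(P)\le\vartheta(Q)$ for every admissible problem.

(b) $P\preceq Q$.

(c) Some law is both a $u$-spread of $P$ and a $v$-spread of $Q$.

(d) $\mathbb E_Pf\le\mathbb E_Qf$ for every $f\in\mathcal S$.

If $P,Q$ only have finite first moments, then (b)-(d) remain equivalent, with $f$ Lipschitz in (d).

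*Proof.* If (a) holds, Theorem 3.1(ii) gives $\mathbb D_L(P,Q)=0$. A minimizing coupling is then forward-backward, which is (b). Given (b), the law of $(u',v)$ satisfies (c). Two applications of Jensen's inequality show that (c) implies (d). By Lemma 3.1(i), (d) gives $\psi_P\le\psi_Q$, and hence (a). For the last assertion, (d) implies (b) by Theorem 3.1(i). $\square$

**Remark 3.2.** By Lemma 3.1(ii), it suffices in (a) to consider problems in which only the right-hand sides are random.

By (d), the relation $\preceq$ is transitive. So any finite sequence of spreads in $u$ and contractions in $v$ can be replaced by one spread followed by one contraction. This order cannot be reversed. In Example 2.2, each coordinate determines the other under both laws. Hence $P$ is a $v$-spread only of itself, and $Q$ is a $u$-spread only of itself.

By Remark 2.1, two distinct laws with the same $u$-marginal and the same $v$-marginal are never comparable.

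## 4 Sample average approximation and other random approximations

In a minimization problem, sampling gives a lower bound in expectation even though a single sample need not give a lower bound. An opponent can reverse this bias. One might try to restore it by a biased scheme, for instance by sampling and then spreading $v$. The next theorem shows that taking the expectation never helps.

**Theorem 4.1.** Let $P$ and a random law $\hat P$ be supported in a fixed box $\Xi$. Then $\mathbb E[\vartheta(\hat P)]\le\vartheta(P)$ for every admissible problem if and only if $\hat P\preceq P$ almost surely.

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, take $f\in\mathcal S_L$ with $\mathbb E_Pf=0$. Let $p(\xi)$ be a subgradient of $f$ in $u$, and $q(\xi)$ a supergradient in $v$. For $\xi,\xi'\in\Xi$ and $y\in[0,1]$, put
$$
\alpha_{\xi,y}(s)=y\big(f(\xi)+\langle p(\xi),s-u\rangle\big),\qquad t_{\xi,y}=(y,yv),
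$$
$$
\beta_{\xi'}(t_0,t)=t_0f(\xi')+\langle q(\xi'),t-t_0v'\rangle,\qquad s_{\xi'}=u'.
$$
These affine functions have bounded slopes, and
$$
\alpha_{\xi,y}(u')\le yf(u',v)\le\beta_{\xi'}(y,yv).
$$
Lemma 3.2 gives a Lipschitz convex-concave $g$ on $\mathbb R^n\times\mathbb R^{1+m}$ with $g(u,(y,yv))=yf(\xi)$ for $\xi\in\Xi$ and $y\in[0,1]$.

Apply Lemma 3.1(ii) to $g$ on a box containing these points, and substitute $(y_1,y_1v)$ for the second argument. The maximizer's constraint becomes $y_2\le y_1(1,v,-1,-v)$, which has the admissible form. Take $X_1=\{0\}$, $Y_1=[0,1]$ and $F_1=-\epsilon y_1^2$. Then
$$
\big|\vartheta(R)-\max\{0,\mathbb E_Rf\}\big|\le2\epsilon\qquad\text{for every law }R\text{ on }\Xi.
$$
Letting $\epsilon\downarrow0$ gives $\mathbb E[\max\{0,\mathbb E_{\hat P}f\}]\le0$. Thus $\mathbb E_{\hat P}f\le\mathbb E_Pf$ almost surely.

Since $C(\Xi)$ is separable, this holds almost surely for all $f\in\mathcal S_L$ simultaneously. Theorem 3.1(i) now gives $\hat P\preceq P$. $\square$

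**Remark 4.1.** If $\hat P$ is also unbiased, then (2.1) forces $\hat P=P$ almost surely. The theorem concerns approximations chosen independently of the problem. It does not exclude bounds obtained by fixing a policy of one player.

## 5 Optimal scenario bounds for two-stage stochastic minimax problems

By Theorem 3.2, the laws that give a lower bound on $\vartheta(P)$ in every problem are the laws $R\preceq P$. We now look for the best one with $N$ scenarios. Upper bounds follow by exchanging the players. Section 5.1 reduces the question to a geometric problem, Section 5.2 gives the rate, and Section 5.3 estimates the constant.

### 5.1 Reduction to a quantization problem

For $R\preceq P$, let $\varepsilon(R,P):=\mathbb E_P\chi-\mathbb E_R\chi$. This number is the worst-case error over smooth problems.

**Proposition 5.1.** Let $R\preceq P$. Suppose that $\nabla_u\psi_2$ is $M$-Lipschitz in $u$ and $\nabla_v\psi_2$ is $M$-Lipschitz in $v$. Then
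$$
0\le\vartheta(P)-\vartheta(R)\le\tfrac M2\,\varepsilon(R,P),
$$
and the upper bound is attained by such a problem.

*Proof.* Both $\psi_2(x_1,y_1,\cdot)$ and $\frac M2\chi-\psi_2(x_1,y_1,\cdot)$ belong to $\mathcal S$. Theorem 3.2(d) gives $0\le\psi_P-\psi_R\le\frac M2\varepsilon(R,P)$. Equality holds for $F_2=\frac M2\chi(\xi)+\|x_2\|^2-\|y_2\|^2$ with the constraints $x_2\le0$, $y_2\le0$. $\square$

We therefore define
$$
\varepsilon_N(P):=\inf\{\varepsilon(R,P):\ R\preceq P,\ R\text{ is supported on at most }N\text{ points}\}.
$$
For a set $Z$ of points $z_i=(u_i,v_i)$, let
$$
G_Z(\xi):=\inf\Big\{\sum_i\lambda_i\|z_i-\xi\|^2:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iv_i=v\Big\},\tag{5.1}
$$
where $\lambda$ is finitely supported. Enlarging $Z$ does not increase $G_Z$. Without the last constraint, $G_Z$ is the error function of ordinary quantization. With the constraint imposed on all coordinates, it is that of dual quantization [17].

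**Lemma 5.1.** $\varepsilon_N(P)=\inf_{|Z|\le N}\mathbb E_PG_Z$.

*Proof.* Let $R\preceq P$ have support $Z$, and let $(\zeta,\xi)$ be a forward-backward coupling of $R$ and $P$. The weights $\lambda_i=\operatorname{Prob}(\zeta=z_i\mid\xi)$ are feasible in (5.1). By (2.1), $\mathbb E_PG_Z\le\mathbb E\|\zeta-\xi\|^2=\varepsilon(R,P)$.

Conversely, let $\mathbb E_PG_Z<\infty$, and choose optimal weights $\lambda(\xi)$ measurably. Draw an index $I$ with $\operatorname{Prob}(I=i\mid\xi)=\lambda_i(\xi)$, and put
$$
\zeta=\big(\mathbb E[u\mid I],\,v_I\big).
$$
Then $\zeta$ takes at most $|Z|$ values, and $(\zeta,\xi)$ is a forward-backward coupling. Conditional means minimize squared error, so $\mathbb E\|\zeta-\xi\|^2\le\mathbb E\|z_I-\xi\|^2=\mathbb E_PG_Z$. $\square$

For feasible $\lambda$ and any $p\in\mathbb R^m$, we have the identity
$$
\sum_i\lambda_i\|z_i-\xi\|^2=\sum_i\lambda_i\|z_i-\xi-(0,p)\|^2-\|p\|^2.\tag{5.2}
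$$

**Lemma 5.2.** Let $s>0$ and $\delta=2\sqrt d\,s$. Let $Z$ be a finite set containing $s\mathbb Z^d\cap\mathcal B(\xi,\delta)$. Then $G_Z(\xi)\le ds^2$, and every optimal $\lambda$ in (5.1) is supported in $\mathcal B(\xi,\delta)$.

*Proof.* The corners of a grid cube containing $\xi$ make (5.1) feasible. By linear programming duality there is a $p$ with
$$
\|z_i-\xi\|^2\ge G_Z(\xi)+2\langle p,v_i-v\rangle\qquad\text{for all }i,
$$
with equality on the support of every optimal $\lambda$. Put $r^2=G_Z(\xi)+\|p\|^2$. The open ball with center $\xi+(0,p)$ and radius $r$ then misses $Z$. The closed ball contains $\xi$, and the supports lie on its boundary.

Suppose that $r>\sqrt d\,s$. Shrinking the ball towards $\xi$ gives an open ball of radius $\sqrt d\,s$ that lies in $\mathcal B(\xi,\delta)$ and misses $Z$. Such a ball contains a grid point, which is a contradiction. Hence $r\le\sqrt d\,s$, and both claims follow. $\square$

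### 5.2 The exact convergence rate

Let
$$
a_N:=\inf_{|Z|\le N}\int_{[0,1]^d}G_Z,\qquad J_{n,m}:=\inf_NN^{2/d}a_N .
$$
The constant $J_{n,m}$ is finite because $a_{2^d}<\infty$. By scaling, for every finite $Z$ and every axis-parallel cube $C$ of side $\ell$,
$$
\int_CG_Z\ge J_{n,m}\,\ell^{d+2}\,|Z|^{-2/d}.\tag{5.3}
$$

We use the following device. Fix a cube $\Xi$ of side $\ell_0$ and a number $\eta>0$, and put $s=2\ell_0(\eta N)^{-1/d}$. To *pad* a set of at most $N$ points, we add all points of $s\mathbb Z^d$ within distance $\delta=2\sqrt d\,s$ of $\Xi$. For large $N$ this adds at most $\eta N$ points. Lemma 5.2 then applies at every point of $\Xi$, and $\delta\to0$ as $N\to\infty$.

**Theorem 5.1.** Let $P$ have compact support and a density $\rho$. Then
$$
\lim_{N\to\infty}N^{2/d}\varepsilon_N(P)=J_{n,m}\,\|\rho\|_{d/(d+2)},\qquad \|\rho\|_{d/(d+2)}:=\Big(\int\rho^{d/(d+2)}\Big)^{(d+2)/d}.
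$$

*Proof.* We use Lemma 5.1 and follow the usual three steps of Zador's theorem [9, 17].

*The unit cube.* Placing a scaled copy of a set in each of $k^d$ subcubes gives $a_{k^dN_0}\le k^{-2}a_{N_0}$. Since $a_N$ is nonincreasing, $\limsup N^{2/d}a_N\le N_0^{2/d}a_{N_0}$ for every $N_0$. Thus $N^{2/d}a_N\to J_{n,m}$.

*Step functions.* Let $\rho=\sum_j\rho_j\mathbf 1_{C_j}$, where $\rho_j>0$ and the $C_j$ are finitely many disjoint closed axis-parallel cubes of side $\ell$. By Hölder's inequality,
$$
\min\Big\{\sum_j\rho_j\ell^{d+2}t_j^{-2/d}:\ t_j>0,\ \sum_jt_j\le1\Big\}=\|\rho\|_{d/(d+2)}.\tag{5.4}
$$
For the upper bound, take the union of nearly optimal sets of $\lfloor t_jN\rfloor$ points for the cubes $C_j$, with $t$ optimal in (5.4).

For the lower bound, pad a given set of at most $N$ points. For large $N$ the $\delta$-neighborhoods of the cubes are disjoint. They contain $N_j$ points, with $\sum_jN_j\le(1+\eta)N$. By Lemma 5.2, only these $N_j$ points are used on $C_j$. Apply (5.3) and (5.4), and let $\eta\downarrow0$.

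*General densities.* For integrable $\rho\ge0$ supported in $\Xi$, let $\Lambda(\rho)$ denote either the lower or the upper limit of $N^{2/d}\inf_{|Z|\le N}\int G_Z\rho$. Padding does not increase $G_Z$ and makes it at most $ds^2$ on $\Xi$. Therefore, for any two such functions $\rho,\tilde\rho$,
$$
\Lambda(\rho)\le(1+\eta)^{2/d}\Big(\Lambda(\tilde\rho)+4d\,\ell_0^2\,\eta^{-2/d}\|\rho-\tilde\rho\|_1\Big).
$$
The step functions above are dense among the nonnegative functions in $L^1(\Xi)$, and $\|\cdot\|_{d/(d+2)}$ is continuous there. Let $\tilde\rho\to\rho$ through step functions in this inequality and in the one with $\rho,\tilde\rho$ exchanged. Letting $\eta\downarrow0$ completes the proof. $\square$

### 5.3 The number of scenarios

Define $\kappa_{n,m}$ by
$$
J_{n,m}=\frac d{d+2}\Big(\frac{\kappa_{n,m}}{\omega_d}\Big)^{2/d}.
$$
For fixed $d$ and $\rho$, Theorem 5.1 shows that the number of scenarios needed for a small error is asymptotically proportional to $\kappa_{n,m}$.

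**Theorem 5.2.** For all $n,m\ge1$,
$$
\frac{m+1}{e}\le\kappa_{n,m}\le m+2.
$$

*Proof.* **Lower bound.** Pad a set of at most $N$ points for the cube $[0,1]^d$, and call the result $Z$. For feasible $\lambda$, the objective in (5.1) equals
$$
\sum_i\lambda_i\big(\|u_i-u\|^2+\|v_i\|^2\big)-\|v\|^2 .
$$
Fix $u\in[0,1]^n$, and triangulate the lower faces of the convex hull of the points $(v_i,\|u_i-u\|^2+\|v_i\|^2)$. This gives a triangulation of $\operatorname{conv}\{v_i\}$ whose barycentric coordinates $\lambda_i(\xi)$ are optimal in (5.1). There are finitely many labeled triangulations, and each is optimal for a closed set of $u$. So the choice can be made measurably.

Let $S$ be the set of $\xi\in[0,1]^d$ for which $v$ lies in the interior of a simplex contained in $[0,1]^m$. By Lemma 5.2, a simplex whose interior meets $[0,1]^m$ has diameter at most $2\delta$. Hence $|S|\ge(1-4\delta)^m$ for large $N$.

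Put $S_i(t)=\{\xi\in S:\lambda_i(\xi)>t\}$. On an $m$-simplex, each of the $m+1$ barycentric coordinates exceeds $t$ on a fraction $(1-t)^m$ of the volume. Thus
$$
\sum_i|S_i(t)|=(m+1)(1-t)^m|S|.
$$
Among sets of given volume, a ball centered at $z_i$ has the least second moment about $z_i$. Combining this with Jensen's inequality, we obtain
$$
\begin{aligned}
\int_{[0,1]^d}G_Z&\ge\int_0^1\sum_i\int_{S_i(t)}\|\xi-z_i\|^2\,d\xi\,dt\ \ge\ \frac{d}{d+2}\,\omega_d^{-2/d}\int_0^1\sum_i|S_i(t)|^{1+2/d}\,dt\\
&\ge\frac d{d+2}\,(\omega_d|Z|)^{-2/d}\,|S|^{1+2/d}\,\frac{(m+1)^{1+2/d}}{m+1+2m/d}.
\end{aligned}
$$
Moreover,
$$
\frac{m+1}{m+1+2m/d}\ge\frac1{1+2/d}\ge e^{-2/d}.
$$
Letting $N\to\infty$ and then $\eta\downarrow0$ gives $\kappa_{n,m}\ge(m+1)/e$.

**Upper bound.** Let $\Phi$ be a Poisson process of intensity $1$ on $\mathbb R^d$. Let $Z_k$ consist of the points of $\Phi\cup s\mathbb Z^d$ within distance $2\sqrt d\,s$ of $[0,k]^d$. By Lemma 5.2, $G_{Z_k}\le G_\Phi$ on this cube. Stationarity, (5.3) and Jensen's inequality give
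$$
\mathbb EG_\Phi(0)\ge J_{n,m}\big(k^{-d}\,\mathbb E|Z_k|\big)^{-2/d}.
$$
Letting $k\to\infty$ and then $s\to\infty$ yields $J_{n,m}\le\mathbb EG_\Phi(0)$.

We compute this expectation with a change of variables of the kind used for weighted Poisson–Delaunay mosaics [3]. If $v_0,\dots,v_m$ are affinely independent, then $z_0,\dots,z_m$ lie on a unique sphere with center of the form $(0,p)$. Let $r$ be its radius. Call such a subset of $\Phi$ *basic* if the open ball bounded by this sphere misses $\Phi$ and $\sum_i\lambda_iv_i=0$ for a positive probability vector $\lambda$.

By (5.2), a basic set gives $G_\Phi(0)=r^2-\|p\|^2$, and every optimal weight vector is supported on its sphere. Almost surely no such sphere contains a further point of $\Phi$. So there is at most one basic set.

Write $z_i=(0,p)+r\theta_i$ with unit vectors $\theta_i$. Let $w_i\in\mathbb R^m$ be the $v$-part of $\theta_i$, and let $D$ be the determinant with rows $(1,w_i^\top)$. The component of $dz_i$ normal to the sphere is $dr+\langle w_i,dp\rangle$. Hence the Jacobian of $(p,r,\theta)\mapsto(z_0,\dots,z_m)$ is $r^{(d-1)(m+1)}|D|$. The further substitution $p=-r\sum_i\lambda_iw_i$ has Jacobian $r^m|D|$.

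By the Mecke formula [14, Theorem 4.4], the expected number of basic sets with given parameters has the intensity
$$
\frac1{(m+1)!}\,r^{d(m+1)-1}e^{-\omega_dr^d}\,D^2\ dr\,d\lambda_1\cdots d\lambda_m\,d\theta_0\cdots d\theta_m.\tag{5.5}
$$
The functions $1,\sqrt d\,w^{(1)},\dots,\sqrt d\,w^{(m)}$ are orthonormal for the uniform law on the sphere. So $D^2$ has mean $(m+1)!\,d^{-m}$ for independent uniform $\theta_i$. The total mass of (5.5) is therefore
$$
\frac1{(m+1)!}\cdot\frac{m!}{d\,\omega_d^{m+1}}\cdot\frac1{m!}\cdot(d\omega_d)^{m+1}\,(m+1)!\,d^{-m}=1 .
$$
Thus there is exactly one basic set almost surely, and (5.5) is the law of its parameters. Under this law:

- $r$, $\lambda$ and $\theta$ are independent;
- $\omega_dr^d$ has the gamma law of shape $m+1$;
- $\lambda$ is uniform on the simplex;
- $\theta$ has density $\det[K(\theta_i,\theta_j)]/(m+1)!$ with respect to the product of uniform laws, where $K(\theta,\theta')=1+d\langle w,w'\rangle$.

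Since $K$ is a projection kernel, the one- and two-point correlation functions of $\theta$ are $K(\theta,\theta)$ and $K(\theta,\theta)K(\theta',\theta')-K(\theta,\theta')^2$. For independent uniform unit vectors,
$$
\mathbb E\|w\|^2=\frac md,\qquad\mathbb E\|w\|^4=\frac{m(m+2)}{d(d+2)},\qquad\mathbb E\langle w,w'\rangle^2=\frac m{d^2},
$$
and odd moments vanish. Hence, under (5.5),
$$
\sum_i\mathbb E\|w_i\|^2=\frac md+\frac{m(m+2)}{d+2},\qquad\sum_{i\ne j}\mathbb E\langle w_i,w_j\rangle=-\frac{2m}d .
$$
Also $\mathbb E[\lambda_i\lambda_j]=(1+\mathbf 1_{i=j})/((m+1)(m+2))$. It follows that
$$
\mathbb E\Big\|\sum_i\lambda_iw_i\Big\|^2=\frac{2m}{(m+1)(d+2)}.
$$
Since $G_\Phi(0)=r^2\big(1-\|\sum_i\lambda_iw_i\|^2\big)$, we conclude that
$$
\mathbb EG_\Phi(0)=\frac{\Gamma(m+1+2/d)}{m!\,\omega_d^{2/d}}\Big(1-\frac{2m}{(m+1)(d+2)}\Big)=\frac d{d+2}\,\omega_d^{-2/d}\,\frac{\Gamma(m+2+2/d)}{\Gamma(m+2)}.
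$$
The last ratio is the moment of order $2/d\le1$ of a gamma variable with mean $m+2$. It is at most $(m+2)^{2/d}$ by Jensen's inequality. $\square$

**Remark 5.1.** For a value function that is convex in all $d$ parameters, the corresponding constant is that of ordinary quantization. Zador's classical bounds [9] give $1\le\kappa_{d,0}\le2$. The opponent thus multiplies the asymptotic number of scenarios by a factor between $(m+1)/(2e)$ and $m+2$, for every $n$.

For comparison, take the uniform law on $[0,1]^d$ and the barycentric bound on a product grid with mesh $s_1$ in $u$ and $s_2$ in $v$. It uses cell centers in $u$ and cell corners in $v$, and its error is $ns_1^2/12+ms_2^2/6$. The best meshes give asymptotically $d\,12^{-n/d}6^{-m/d}N^{-2/d}$. By Theorem 5.2 and Stirling's formula, this grid needs more scenarios than the optimum by a factor of order
$$
\frac{(\pi e/6)^{n/2}\,(\pi e/3)^{m/2}}{m\sqrt d}.
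$$

## 6 Conclusion

Forward-backward couplings account for all comparisons of laws that hold throughout the class (1.1)-(1.2), and their least violation is the exact stability modulus of the minimax value. This characterization reduces the search for the best scenario bound to a problem between ordinary and dual quantization. The results require fixed recourse matrices. The scenario counts are asymptotic in $N$, and $\kappa_{n,m}$ is determined only up to an absolute factor.

## 7 Appendix: A generalization of Theorems 3.1 and 3.2 to multistage games

Let $\xi=(\xi_1,\dots,\xi_\tau)$ with $\xi_t=(u_t,v_t)$, and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Write $u=(u_t)_t$ and $v=(v_t)_t$. A *game* consists of nonempty convex compact sets $X_t,Y_t$ and a finite payoff $F(x,u;y,v)$ that is convex in $(x,u)$ and concave in $(y,v)$. In analogy with the extensive form in [22, Proposition 3.2], define
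$$
\vartheta(P):=\inf_{\mathbf x}\sup_{\mathbf y}\ \mathbb E_PF(\mathbf x(\xi),u;\mathbf y(\xi),v).
$$
The policies are adapted: $\mathbf x_t\in X_t$ and $\mathbf y_t\in Y_t$ are $\mathcal F_t$-measurable.

A coupling is *bicausal* if, for every $t$ and every bounded $\mathcal F_t$-measurable $\varphi$, both $\mathbb E[\varphi(\xi')\mid\xi]$ and $\mathbb E[\varphi(\xi)\mid\xi']$ have $\mathcal F_t$-measurable versions. The product coupling is bicausal.

**Theorem 7.1.** Let $P,Q$ have compact support. Then
$$
\sup\big(\vartheta(P)-\vartheta(Q)\big)=\min\{C_L(\pi):\ \pi\in\Pi(P,Q)\text{ is bicausal}\},
$$
where the supremum is over all games whose payoff is $L$-Lipschitz in $(u,v)$. Moreover, $\vartheta(P)\le\vartheta(Q)$ for all games if and only if $P$ and $Q$ have a bicausal forward-backward coupling.

*Proof.* Let $\pi$ be bicausal. Given adapted policies $\mathbf x'$ and $\mathbf y$, put
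$$
\mathbf x(\xi)=\mathbb E[\mathbf x'(\xi')\mid\xi],\qquad\mathbf y'(\xi')=\mathbb E[\mathbf y(\xi)\mid\xi'].
$$
These are adapted policies. The argument for (3.2), applied to the pairs $(x,u)$ and $(y,v)$, gives
$$
\mathbb E_PF(\mathbf x,u;\mathbf y,v)\le\mathbb E_QF(\mathbf x',u';\mathbf y',v')+C_L(\pi).
$$
Taking the supremum over $\mathbf y$ and then the infimum over $\mathbf x'$ yields $\vartheta(P)\le\vartheta(Q)+C_L(\pi)$. If $C_L(\pi)=0$, no Lipschitz condition is needed.

For the converse, let $\mathcal H$ be the set of functions
$$
k(\xi,\xi')=\langle g'(\xi'),\mathbf y(\xi)\rangle-\langle g(\xi),\mathbf x'(\xi')\rangle .
$$
Here $\mathbf x',\mathbf y$ are bounded adapted processes of any finite dimensions. The processes $g,g'$ are bounded and Borel, with $\mathbb E_P[g_t\mid\mathcal F_t]=0$ and $\mathbb E_Q[g'_t\mid\mathcal F_t]=0$. Concatenating components shows that $\mathcal H$ is a linear space.

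A coupling is bicausal if and only if $\int k\,d\pi=0$ for all $k\in\mathcal H$. Indeed, a bounded function has an $\mathcal F_t$-measurable version exactly when it is orthogonal to all bounded functions of conditional mean zero.

Each map $\pi\mapsto\int k\,d\pi$ is continuous on $\Pi(P,Q)$. To see this, approximate each factor of $k$ in $L^2$ of its marginal by a bounded continuous function. The resulting error is uniform in $\pi$.

By (3.3) and (D1), the minimum in the theorem is therefore attained and equals
$$
\sup_{p,q,\,k\in\mathcal H}\ \min_{\pi\in\Pi(P,Q)}\int(k_{p,q}+k)\,d\pi .
$$
Let $\gamma$ be smaller than this value. By (D2) on the compact supports, there are $p,q,k$ and integrable $a,b$ with $\mathbb E_Pa-\mathbb E_Qb>\gamma$ and $a(\xi)-b(\xi')\le k_{p,q}+k$. The last inequality is (3.1) for
$$
\alpha_\xi(x,s)=a(\xi)+\langle p(\xi),s-u\rangle+\langle g(\xi),x\rangle,\qquad t_\xi=(\mathbf y(\xi),v),
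$$
$$
\beta_{\xi'}(y,w)=b(\xi')+\langle q(\xi'),w-v'\rangle+\langle g'(\xi'),y\rangle,\qquad s_{\xi'}=(\mathbf x'(\xi'),u').
$$
The norms are $K\|x\|+L_1\|s\|$ and $K\|y\|+L_2\|w\|$, where $K>0$ bounds $g$ and $g'$.

Let $F$ be the function given by Lemma 3.2, and let $X_t,Y_t$ be balls containing the ranges of $\mathbf x'_t,\mathbf y_t$. For all adapted policies $\mathbf x$ and $\mathbf y'$,
$$
\mathbb E_PF(\mathbf x,u;\mathbf y,v)\ge\mathbb E_P[a+\langle g,\mathbf x\rangle]=\mathbb E_Pa,
$$
$$
\mathbb E_QF(\mathbf x',u';\mathbf y',v')\le\mathbb E_Q[b+\langle g',\mathbf y'\rangle]=\mathbb E_Qb .
$$
Hence $\vartheta(P)-\vartheta(Q)>\gamma$, which proves the formula. The last assertion follows from the first paragraph and attainment of the minimum. $\square$

**Remark 7.1.** Conditional expectation conditions of the type used in [12, 13] are thus necessary for a scenario tree to bound all convex-concave games. By Jensen's inequality, the minimum in Theorem 7.1 is at most the nested distance of Pflug and Pichler [19] for the cost $L_1\|u-u'\|+L_2\|v-v'\|$.

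## References

[1] Baucke, R., Downward, A., Zakeri, G.: A deterministic algorithm for solving multistage stochastic minimax dynamic programmes. Optimization Online (2018)

[2] Chen, X., Guo, J., Lee, S.: Discrete approximation of differential two-stage stochastic linear complementarity problems. arXiv:2611.16501 (2026)

[3] Edelsbrunner, H., Nikitenko, A.: Weighted Poisson–Delaunay mosaics. Theory Probab. Appl. 64, 595–614 (2020)

[4] Edirisinghe, N.C.P., Ziemba, W.T.: Bounding the expectation of a saddle function with application to stochastic programming. Math. Oper. Res. 19, 314–340 (1994)

[5] Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 42–47 (1953)

[6] Frauendorfer, K.: Stochastic Two-Stage Programming. Springer (1992)

[7] Gensbittel, F., Pęski, M., Renault, J.: Value-based distance between information structures. Theor. Econ. 17, 1225–1267 (2022)

[8] Gozlan, N., Roberto, C., Samson, P.-M., Tetali, P.: Kantorovich duality for general transport costs and applications. J. Funct. Anal. 273, 3327–3405 (2017)

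[9] Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Springer (2000)

[10] Kellerer, H.G.: Duality theorems for marginal problems. Z. Wahrsch. Verw. Gebiete 67, 399–432 (1984)

[11] Krivchenko, V.O., Gasnikov, A.V., Kovalev, D.A.: Convex-concave interpolation and application of PEP to the bilinear-coupled saddle point problem. Russ. J. Nonlinear Dyn. 20 (2024)

[12] Kuhn, D.: Aggregation and discretization in multistage stochastic programming. Math. Program. 113, 61–94 (2008)

[13] Kuhn, D., Parpas, P., Rustem, B.: Bound-based decision rules in multistage stochastic programming. Kybernetika 44, 134–150 (2008)

[14] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)

[15] Maggioni, F., Pflug, G.Ch.: Guaranteed bounds for general nondiscrete multistage risk-averse stochastic optimization programs. SIAM J. Optim. 29, 454–483 (2019)

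[16] Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. 24, 47–56 (1999)

[17] Pagès, G., Wilbertz, B.: Sharp rate for the dual quantization problem. arXiv:1012.3441 (2010)

[18] Pęski, M.: Comparison of information structures in zero-sum games. Games Econom. Behav. 62, 732–735 (2008)

[19] Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. 22, 1–23 (2012)

[20] Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

[21] Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439 (1965)

[22] Sun, H., Chen, X.: Solutions of two-stage stochastic minimax problems. arXiv:2511.03339 (2025)

[23] Villani, C.: Optimal Transport: Old and New. Springer (2009)

[24] Yang, F., Yang, K.H.: Stochastic optimization and coupling. arXiv:2603.11448 (2026)
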